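# Contraction Without Acceleration – The Complexity of Gradient Descent Beyond Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether contraction can replace convexity in accelerated optimization. Suppose that the gradient flow of a smooth objective is contracting in a metric of condition number $\chi$, and let $\kappa$ be the ratio of the smoothness constant to the contraction rate. Gradient descent then halves the optimality gap in $O(\chi\kappa)$ steps. When the metric is constant, Nesterov's method needs only $O(\sqrt\kappa)$ steps. We show that this improvement is lost for state-dependent metrics. For every $\varepsilon>0$ there is a fixed $\chi$, independent of $\kappa$ and of the dimension, for which every algorithm needs $\kappa^{1-\varepsilon}$ queries. The bound holds for randomized algorithms with access to derivatives of all orders. Hence no guarantee of the form $A(\chi)\kappa^{a}$ with $a<1$ is possible, whatever the function $A$. The accelerated rate $O(1/k^2)$ likewise fails for semi-contracting gradient systems. The proof builds a hierarchy of gradient systems in which each level multiplies the number of queries required, while a single bound on $\chi$ holds at every depth.

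## 1 Introduction

This paper studies how quickly a function can be minimized when its gradient flow is contracting. It is prompted by the work of Wensing and Slotine [1]. They observed that strong convexity amounts to contraction of gradient flow in the identity metric, and that global exponential convergence persists when any state-dependent metric is allowed. Convexity, however, also supplies faster algorithms: at condition number $\kappa$, momentum reduces the number of gradient evaluations from order $\kappa$ to order $\sqrt\kappa$ [2]. It is natural to ask whether this property is also a consequence of contraction.

For other relaxations of convexity the answer varies. Acceleration is available under quasar-convexity and related conditions that make the gradient point toward a minimizer [3–5]. It is impossible under the restricted secant inequality [6], and negative curvature obstructs it for geodesically convex problems on large domains [7,8]. The result closest to ours is due to Yue, Fang and Lin [9]. They proved that deterministic first-order methods need $\Omega(\kappa\log(1/\delta))$ queries to reach relative accuracy $\delta$ under the Polyak–Łojasiewicz (PL) inequality [10,11].

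Contraction [12] is much more demanding than the PL inequality, since it constrains every pair of trajectories. It has been used to analyze accelerated flows for strongly convex objectives in constant metrics [13], where state-dependent metrics were suggested as a future direction. In studying such metrics, their condition number must be controlled. Converse theorems provide a metric for exponentially incrementally stable systems [12,14], but its condition number may grow with $\kappa$. A fixed condition number means that the distance between two trajectories never grows by more than a fixed factor, however ill-conditioned the problem is.

The contribution of this paper is to show that this property does not permit any uniform improvement of the exponent of $\kappa$. Compared with [9], our bound loses a factor $\kappa^\varepsilon$ and concerns constant relative accuracy. It holds on a much smaller class of functions, and against randomized methods of any order.

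The main difficulty is to make a hard function contracting. Standard hard functions are chains that reveal one coordinate per query [2,15]. Informally, a chain of $T$ orthogonal unit steps has endpoints only $\sqrt T$ apart, so a flow that presses the chord onto the chain stretches it by a factor $\sqrt T$. We instead nest short chains at many scales, and arrange that their distortions do not compound. Straightening a path with coarse coordinates is reminiscent of Bourgain's embedding of trees [16]. We also use small-gain reasoning, familiar from combinations of contracting systems [17], and the standard technique of hiding coordinates in random directions [15,18,19].

Section 2 states the main result. Section 3 constructs the hierarchy, and Section 4 analyzes its contraction. Section 5 derives the lower bound, and Section 6 discusses open questions. Two technical proofs are given in the Supporting Information.

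## 2 Complexity Analysis of Contracting Gradient Systems

We normalize the smoothness constant to one. Unmarked norms are Euclidean norms or the operator norms they induce.

**Definition 1 (Contracting Gradient System).** The class $\mathcal F(\chi,\kappa)$ consists of the $C^\infty$ functions $f:\mathbb R^n\to\mathbb R$, for any $n$, such that $\|\nabla^2f\|\le1$ and some smooth symmetric $\mathbf M(\mathbf x)$ satisfies
$$
\mathbf I\preceq\mathbf M\preceq\chi\mathbf I,\qquad \dot{\mathbf M}-\nabla^2f\,\mathbf M-\mathbf M\,\nabla^2f\preceq-\tfrac2\kappa\mathbf M \tag{1}
$$
on all of $\mathbb R^n$. Here $\dot{\mathbf M}$ is the derivative along $\dot{\mathbf x}=-\nabla f(\mathbf x)$.

The gradient flow of such a function converges to a unique minimizer $\mathbf x^*$ [1]. We write $f^*=f(\mathbf x^*)$.

**Proposition 1 (Complexity of Gradient Descent).** *If $f\in\mathcal F(\chi,\kappa)$, then each step $\mathbf x\mapsto\mathbf x-\nabla f(\mathbf x)$ multiplies $f-f^*$ by at most $1-1/(\chi\kappa)$. Moreover, $f(\mathbf x)-f^*\ge\|\mathbf x-\mathbf x^*\|^2/(2\chi\kappa)$.*

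*Proof.* The velocity of a trajectory solves the linearized dynamics. Thus (1) gives $\|\nabla f(\mathbf x(t))\|^2\le\chi e^{-2t/\kappa}\|\nabla f(\mathbf x(0))\|^2$. Integration yields the PL inequality $f-f^*\le\frac12\chi\kappa\|\nabla f\|^2$, of which both claims are standard consequences [11]. ∎

**Example 1.** Let $\mathbf M$ be constant. Testing (1) on an eigenvector of $\nabla^2f$ shows that $\nabla^2f\succeq\mathbf I/\kappa$. Nesterov's method therefore halves the gap in $O(\sqrt\kappa)$ steps [2].

**Definition 2 (Algorithm).** An algorithm produces queries $\mathbf x^1,\mathbf x^2,\dots$. Each is a measurable function of a random seed and of the values and all derivatives of $f$ at the earlier queries. An output counts as a query.

**Theorem 1 (Contraction Does Not Imply Acceleration).** *For every $\varepsilon\in(0,1)$ there is a constant $\chi$ with the following property. For all sufficiently large $\kappa$ there is a dimension $n\le\kappa^{O_\varepsilon(1)}$ such that, for every algorithm on $\mathbb R^n$, some $f\in\mathcal F(\chi,\kappa)$ satisfies*
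$$
f(\mathbf x^k)-f^*>\tfrac12\big(f(\mathbf 0)-f^*\big)>0\qquad\text{for all }k\le\kappa^{1-\varepsilon}
$$
*with probability at least $0.99$.*

**Corollary 1 (Optimality of the Exponent of Gradient Descent).** *There are no $a<1$ and function $A$ such that $A(\chi)\kappa^a$ queries suffice, with probability $1/2$, to halve the gap on every class $\mathcal F(\chi,\kappa)$.*

*Proof.* Apply Theorem 1 with $\varepsilon<1-a$. ∎

**Corollary 2 (Semi-Contracting Gradient Systems).** *For every $\varepsilon>0$ there is a constant $\chi$ such that the following holds for all large $k$, in a suitable dimension. For every algorithm there is an $f$ with $\|\nabla^2f\|\le1$ and $\mathbf x^*\neq\mathbf 0$, whose gradient flow is semi-contracting in a metric $\mathbf I\preceq\mathbf M\preceq\chi\mathbf I$, such that with probability at least $0.99$*
$$
f(\mathbf x^k)-f^*\ge\frac{\|\mathbf x^*\|^2}{4\chi\,k^{1+\varepsilon}}.
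$$

*Proof.* Apply Theorem 1 with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$ and with $\kappa=k^{1+\varepsilon}$. Then use the last inequality of Proposition 1. ∎

## 3 A Hierarchical Gradient System

The construction has four parameters, chosen in the following order:

1. a large absolute constant $K$;
2. an integer $m$, large in terms of $K$;
3. a gain $\Lambda$, large in terms of $K$ and $m$;
4. an arbitrary depth $J\ge1$.

The letter $C$ and the notation $O(\cdot)$ refer to constants independent of all four. The letter $A_0$ denotes constants depending only on $K,m$, and $A$ denotes constants depending only on $K,m,\Lambda$. Their values may change from line to line. None depends on $J$.

### 3.1 A Single Module

Let $r=10^{-3}$, and fix the following smooth functions on $\mathbb R$.

- The cutoff $\beta$ is even, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.
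- The wall $\psi$ is convex, vanishes on $(-\infty,0]$, and has $\psi'>0$ on $(0,\infty)$.
- The ramp is $\rho=\rho_0/K$, where $\rho_0$ is a fixed nondecreasing function equal to $0$ for $t\le1/3$ and to $1$ for $t\ge2/3$. We put $\theta=\rho'/\sqrt{1+\rho'^2}$.

Let $|\cdot|_r$ be a smooth even convex function equal to $|t|$ for $|t|\ge r$. Define the smoothed minimum
$$
\phi(a,b)=\tfrac12\big(a+b-|a-b|_r\big).
$$
It lies between $\min(a,b)-r/2$ and $\min(a,b)$, and equals the latter when $|a-b|\ge r$. Its partial derivatives are nonnegative and sum to one, so $\|\nabla\phi\|^2\ge1/2$.

The curve $\{\phi=0\}$ is a rounded right angle. Let $S$ be signed arc length on it, measured from its point of symmetry toward large $b$. Extend $S$ to the plane by making it constant along gradient lines of $\phi$. Then $S$ is smooth, and
$$
\nabla S\ne0,\qquad\nabla S\cdot\nabla\phi=0,\qquad\|\nabla S\|=1\ \text{ on }\{\phi=0\}. \tag{2}
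$$
There is a constant $t_*\in[0,r]$ such that, on the strip $|\phi|\le13r$, we have $S=b-t_*$ for $b\ge20r$ and $S=t_*-a$ for $a\ge20r$. Choose a smooth nondecreasing $G$ equal to $0$ for $t\le20r$ and to $t-t_*$ for $t\ge30r$. On this strip, the function
$$
R(a,b)=S(a,b)-G(b)+G(a)
$$
vanishes unless $a,b\le30r$.

For $1\le i\le m$, define $g_i$ by $g_i(0)=0$ and
$$
g_i'(t)=\begin{cases}G'(t),&t\le1/3,\\ \sqrt{1+\rho'(t)^2},&1/3\le t\le2/3,\\ G'(1-t),&t\ge2/3.\end{cases}
$$
There are two exceptions: $g_1'=1$ for $t\le1/3$, and $g_m'=1$ for $t\ge2/3$. Note that $g_i\le2$ for $i<m$.

A module has variables $z=(x,y)\in\mathbb R^m\times\mathbb R^m$. Put $w_i=y_i-\rho(x_i)$ for $i\le m$. For $i<m$, put
$$
a_i=1-x_i,\quad b_i=x_{i+1},\quad\phi_i=\phi(a_i,b_i),\quad\pi_i=\big(1-\beta(4Kw_i)\big)\beta(K^2b_i).
$$
Define
$$
W(x)=\sum_{i<m}\Big[\psi(\phi_i-5r)\,e^{x_{i+1}}+\psi(-\phi_i-5r)\Big]+\sum_{j\le m}\psi(|x_j|-m),\qquad c(x)=\prod_{i<m}\beta\Big(\frac{\phi_i}{6r}\Big).
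$$
We call $\mathcal T=\{W=0\}$ the *tube*. The *penalty* and the *phase* of the module are
$$
P=\Lambda W+\frac12\sum_{i<m}\Big[(1-\pi_i)\phi_i^2+\pi_i\big(\phi(a_i,0)^2+b_i^2\big)\Big]+\frac{K^2}2\|w\|^2, \tag{3}
$$
$$
\sigma=\sum_{i\le m}g_i(x_i)+c(x)\Big[\sum_{i\le m}\theta(x_i)w_i+\sum_{i<m}\big((1-\pi_i)R(a_i,b_i)+\pi_iR(a_i,0)\big)\Big]. \tag{4}
$$

**Remark 1.** The nonnegative function $P$ vanishes on a curve along which $x_1,x_2,\dots$ rise in turn from $0$ to $1$, and $\sigma$ is arc length on this curve. While $x_i$ crosses its middle third, $y_i$ rises from $0$ to $1/K$. If $y_i$ has not followed, the *lock* $\pi_i$ conceals the turn toward $x_{i+1}$.

For a scalar *drive* $p$, write $q=-\nabla_y(P-p\sigma)$.

**Proposition 2 (Module Estimates).** *Let $\|x\|_\infty\le3m$, $\|y\|_\infty\le10/K$ and $|p|\le12/K$.*

*(a) If all $|\phi_i|\le12r$, there is an index $i_*$ such that $|x_j-1|\le13r$ for $j<i_*$ and $|x_j|\le13r$ for $j>i_*$. The gradients $\nabla\phi_i$ then have disjoint supports, which contain only coordinates within $14r$ of $0$ or $1$.*

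*(b) We have*
$$
\Big|\sigma-\sum_ig_i(x_i)\Big|\le C,\quad\|\nabla_y\sigma\|_1\le\frac CK,\quad|q_i+K^2w_i|\le\frac CK,\quad\Big\|\frac{\partial q}{\partial y}\Big\|\le CK^2.
$$

*(c) If all $|\phi_i|\le6r$, then $\|\nabla_x\sigma\|\le C$. The $xx$ and $xy$ blocks of the Hessian of $P-\Lambda W-p\sigma$ then have norms at most $CK^2$ and $CK$, respectively.*

*Proof.* (a) We have $a_i,b_i\ge-12r$ and $\min(a_i,b_i)\le13r$. Take for $i_*$ the first index with $a_i>13r$, or $m$ if there is none. Then $b_{i_*}\le13r$, so $a_{i_*+1}>13r$, and so on. Next, $\phi$ has a nonzero partial derivative in an argument only if that argument is within $r$ of the minimum. Thus $\nabla\phi_i$ involves $x_i$ only near $1$, and $x_{i+1}$ only near $0$.

(b, c) By (a), only boundedly many terms in the bracket of (4) are nonzero on the support of $c$. There, at most one $g_i'(x_i)$ is nonzero.

Each lock contributes to (3), and to the bracket of (4), a correction $\pi_i\Delta(a_i,b_i)$. On the relevant set, $\Delta$ has bounded derivatives, $\Delta(a,0)=0$, and $\Delta=0$ for $a>30r$. In particular $\rho'(x_i)=0$ wherever a correction is present. Since $|b_i|\le2K^{-2}$ on the support of $\pi_i$, a derivative of a correction of order $j$ in $x$ and $l$ in $y$ is $O(K^{2j+l-2})$.

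Finally, $|w_i|\le11/K$, the functions $\rho,\theta$ and their derivatives are $O(1/K)$, and $c=1$ in case (c). The matrices in question are banded, so entrywise bounds give the stated norm bounds. ∎

### 3.2 Hierarchical Combination

Take a complete $m$-ary tree with leaves at height $1$ and top node at height $J$. Each node $u$ carries coordinates $\xi_u\in\mathbb R^m$. Set
$$
\ell_h=(Km)^h,\qquad N=K^3m,\qquad\tau_h=N^h.
$$
At a node $u$ of height $h$, evaluate the module at
$$
x_u=\xi_u/\ell_h,\qquad y_{u,i}=\frac{\sigma\text{ of the $i$-th child of }u}{Km}.
$$
At the leaves, use the module with $\rho\equiv0$ and $y\equiv0$, so that $w,\pi,q$ vanish.

Above the top node, place a *master* of height $J+1$. It has no $x$ and no phase. Its only variable is $y=\sigma_{\rm top}/(Km)$, with $w=y-1/K$, $P=K^2w^2/2$ and $q=-K^2w$. In the formulas below, quantities that a leaf or the master lacks are read as zero.

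Summing over all nodes and the master, define
$$
F(\xi)=\sum_u\frac{\ell_{h(u)}^2}{\tau_{h(u)}}\,P(z_u).
$$
We consider $F$ on the box $\Omega'=\{\|x_u\|_\infty\le3m\ \forall u\}$, and write $\Omega=\{\|x_u\|_\infty\le2m\ \forall u\}$.

Let $T$ be the time of the gradient flow of $F$. At height $h$ we use the *local time* $t=T/\tau_h$. Define the drives from the top down, giving the $i$-th child of a node the drive $q_i/K^2$. Define the *slip* of a node as $\eta=\dot\sigma-p$. The chain rule gives, at every node,
$$
\dot x=-\nabla_x(P-p\sigma),\qquad\dot y=q+d,\qquad d_i(t)=K^2\,\eta_{\text{child }i}(Nt), \tag{5}
$$
where $p$ is held fixed in the differentiation. Consequently,
$$
\eta=-\nabla\sigma\cdot\nabla(P-p\sigma)-p+\nabla_y\sigma\cdot d. \tag{6}
$$

Proposition 2 applies at every node throughout $\Omega'$. Indeed, upward induction gives $|\sigma|\le8m+C\le10m$, and hence $\|y\|_\infty\le10/K$. Downward induction shows that the $i$-th child has drive $-w_i+O(K^{-3})$, and hence $|p|\le12/K$. The same formula gives
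$$
\sigma\le-\tfrac m2\ \Rightarrow\ p\ge\tfrac1{3K},\qquad\sigma\ge\tfrac{3m}2\ \Rightarrow\ p\le-\tfrac1{3K}. \tag{7}
$$

Given a displacement $\delta\xi$, let $\delta x_h,\delta y_h,\delta\sigma_h,\dots$ denote the induced variations, stacked over all nodes of height $h$ and multiplied by $\ell_h$. Then
$$
\delta x_h=\delta\xi_h,\qquad\delta y_h=\delta\sigma_{h-1},\qquad\delta p_{h-1}=\delta q_h/N,\qquad\delta d_h(t)=N\,\delta\eta_{h-1}(Nt). \tag{8}
$$
Linear inequalities between norms that hold at each node of a given height also hold for the stacked vectors, by Minkowski's inequality.

For instance, since $\|\nabla_y\sigma\|\le1/2$,
$$
\|\delta\sigma_h\|\le A\|\delta\xi_h\|+\tfrac12\|\delta\sigma_{h-1}\|,\qquad\|\delta p_{h-1}\|\le A\|\delta z_h\|+\tfrac12\|\delta p_h\|.
$$
By (5), the height-$h$ block of $\nabla^2F\,\delta\xi$ has norm at most $A(\|\delta z_h\|+\|\delta p_h\|)$. Taking $\ell^2$ norms over $h$ gives
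$$
\|\nabla^2F\|\le A\quad\text{on }\Omega'. \tag{9}
$$

## 4 Contraction Analysis of the Hierarchy

Each module is first captured by its tube and then settles onto its curve. After that it behaves as an integrator $\dot\sigma=p$, up to an exponentially small slip. Capture may amplify displacements by a factor that depends on $m$. We will see that it happens too quickly to amplify appreciably the displacements received from other levels.

### 4.1 Capture and Settling

**Proposition 3 (Capture).** *Fix $t_0\in(0,K^{-2}]$. The following hold for all $\Lambda$ sufficiently large in terms of $K,m,t_0$.*

*(a) In $\Omega'$, a coordinate with $|x_j|\ge2m$ moves inward at local speed at least one. In particular, $\Omega$ is forward invariant.*

*(b) Along any trajectory in $\Omega$, every node satisfies $x(t)\in\mathcal T$ for $t\ge t_0$. Moreover, $\int_0^{t_0}\Lambda\|(\nabla^2W)_-\|\,dt\le A_0$, where $(\cdot)_-$ denotes the negative part of a symmetric matrix.*

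The proof is in the Supporting Information. Set $t_1=6/K^2$ and $\nu=(\phi_1,\dots,\phi_{m-1},w/K)$.

**Proposition 4 (Settling).** *Along any trajectory in $\Omega$ and for $t\ge t_1$, every node has all $\pi_i=0$ and $\|\nu\|_\infty+|\eta|\le Ce^{-t/2}$. Its variations satisfy*
$$
\|\delta\dot\nu+\Gamma\,\delta\nu\|\le Ce^{-t/2}(\|\delta x\|+\|\delta p\|)+\tfrac1K\|\delta d\|, \tag{10}
$$
$$
\|\delta\eta\|\le C\|\delta\nu\|+Ce^{-t/2}(\|\delta x\|+\|\delta p\|)+\tfrac CK\|\delta d\|, \tag{11}
$$
$$
\|\delta x\|\le C(\|\delta\sigma\|+\|\delta\nu\|),\qquad\|\delta y\|\le K\|\delta\nu\|+\tfrac CK\|\delta x\|, \tag{12}
$$
*where $\Gamma(t)$ is diagonal with entries in $[\frac12,CK^2]$.*

*Proof.* We use induction on the height, assuming only that the children satisfy $|\eta(t)|\le Ke^{-t/2}$ for $t\ge1$. For $t\ge K^{-2}$ and large $m$, this gives $|d_i|\le K^3e^{-Nt/2}\le e^{-t}/K$.

At these times $x\in\mathcal T$, so Proposition 2 yields $\dot w_i=-K^2(1+\rho'^2)w_i+O(1/K)$. For $t\ge t_1$ it follows that
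$$
|w_i|\le11e^{-5}/K+C/K^3<1/(4K).
$$
The locks therefore vanish near the trajectory.

With the locks off, Proposition 2(a) shows that the phase locally has one of two forms.

- At a *corner*, where $a_i,b_i<1/3$, we have $\sigma=S(a_i,b_i)+\text{const}$.
- On a *segment*, where $1/4<x_i<3/4$, we have $\sigma=g_i(x_i)+\theta(x_i)w_i+\text{const}$. The lower limit on $x_i$ is dropped for $i=1$, and the upper limit is dropped for $i=m$.

In both cases $\nabla\phi_j\cdot\nabla\sigma=0$ for every $j$, by (2) and Proposition 2(a). On a segment,
$$
\partial_{x_i}\sigma=(1+\rho'^2)^{-1/2}+\theta'w_i,\qquad\partial_{y_i}\sigma=\theta,\qquad\nabla w_i\cdot\nabla\sigma=-\rho'\theta'w_i.
$$
Substitution in (5) gives the exact scalar equations
$$
\dot\phi_j=-\|\nabla\phi_j\|^2\phi_j,\qquad\dot w_j=-\big[K^2(1+\rho'^2)+p\rho'\theta'\big]w_j+d_j, \tag{13}
$$
with $\rho',\theta'$ evaluated at $x_j$. Hence $|\phi_j|\le Ce^{-t/2}$ and $|w_j|\le Ce^{-t}/K$. Only boundedly many of the decay coefficients in (13) are locally nonconstant, and their derivatives in $(x,p)$ are $O(1)$. Differentiating (13) proves (10).

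By (6), the slip at a corner is $\eta=p(\|\nabla S\|^2-1)$. By (2), this is $p\phi_i$ times a fixed smooth function of $(a_i,b_i)$. On a segment,
$$
\eta=K^2\rho'\theta'w_i^2+p\Big(\frac{2\theta'w_i}{\sqrt{1+\rho'^2}}+\theta'^2w_i^2\Big)+\theta d_i .
$$
These formulas give $|\eta|\le Ce^{-t/2}$, which closes the induction for $K\ge C$. Differentiating them gives (11), since $\partial\eta/\partial w_i=O(1/K)$.

It remains to prove (12). At a corner, $(\phi_i,S)$ are coordinates for $(x_i,x_{i+1})$ with bounded inverse Jacobian. On a segment, $\delta\sigma=(g_i'+\theta'w_i)\delta x_i+\theta\,\delta w_i$, and the first coefficient is at least $1/2$. Every other $x_j$ equals $1-\phi_j$ or $\phi_{j-1}$. This proves the first inequality. The second follows from $y_j=w_j+\rho(x_j)$. ∎

### 4.2 Differential Displacements

**Proposition 5 (Bounds Independent of Depth).** *The gain $\Lambda$ can be chosen so that the following holds. For every trajectory in $\Omega$ and every solution $\delta\xi$ of the linearized dynamics, there are numbers $Z_1,\dots,Z_{J+1}$ such that $\sum_hZ_h^2\le A\|\delta\xi(0)\|^2$ and, for all $t\ge0$,*
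$$
\|\delta z_h(t)\|+\|\delta p_h(t)\|\le Z_h,\qquad\|\delta\nu_h(t)\|\le Z_he^{-t/4}.
$$

*Proof.* Work on a finite interval of the time $T$, so that all suprema are finite. The bounds will not depend on this interval.

Let $Y_h=\sup\|\delta\sigma_h\|$ and $\Pi_h=\sup\|\delta p_h\|$. Let $B_h$ be the least number such that
$$
\Big\|\delta\sigma_h(t)-\int_0^t\delta p_h\Big\|\le B_h\quad(t\ge0),\qquad\|\delta\eta_h(t)\|\le B_he^{-t/4}\quad(t\ge1).
$$
Set $B_0=Y_{J+1}=\Pi_{J+1}=0$. By (8), for large $m$,
$$
\Big\|\delta y_h(t)-\int_0^t\delta q_h\Big\|\le B_{h-1}\quad(t\ge0),\qquad\|\delta d_h(t)\|\le B_{h-1}e^{-t}\quad(t\ge t_1). \tag{14}
$$
With a constant $A_1\ge1$ to be chosen, put
$$
D_h=A_1\|\delta\xi_h(0)\|+B_{h-1}/K+\Pi_h. \tag{15}
$$
We estimate height $h$ on three intervals, omitting the subscript $h$.

*The interval $[0,t_0]$.* The term $\Lambda W$ enters only the $xx$ block of the Hessian. Let $\bar x$ and $\bar y$ be the suprema of $\|\delta x\|$ and $\|\delta y\|$ on this interval. Proposition 3(b), Grönwall's inequality and (14) give
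$$
\bar x\le A_0\big(\|\delta x(0)\|+t_0(\bar y+\Pi)\big),\qquad\bar y\le B_{h-1}+A_0t_0(\bar x+\bar y+\Pi).
$$
Let $A_0'\ge1$ bound $\|\nabla_x\sigma\|$ and $\|\partial q/\partial x\|$ on the domain of Proposition 2. Neither quantity involves $\Lambda$. Choose $A_1$ large and $t_0$ small, in terms of $K,m$ only, so that the displayed inequalities imply $\bar y\le2KD$ and $A_0'\bar x\le D$. Then fix $\Lambda$ by Proposition 3. Using Proposition 2(b), we obtain
$$
\|\delta x\|+\|\delta y\|/K+\|\delta\sigma\|\le CD,\qquad\|\delta q\|\le CK^3D. \tag{16}
$$

*The interval $[t_0,t_1]$.* From $t_0$ on, all nodes are in their tubes. Proposition 2 therefore gives
$$
\|\delta\dot x\|\le CK^2\|\delta x\|+CK\|\delta y\|+C\Pi,\qquad\|\delta q\|\le CK\|\delta x\|+CK^2\|\delta y\|+\Pi. \tag{17}
$$
By (14), the quantity $V=\|\delta x\|+\|\delta y\|/K$ satisfies $V(t)\le CD+CK^2\int_{t_0}^tV$. Since $K^2t_1=6$, the bounds (16) remain valid up to $t_1$, with absolute constants.

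*The interval $[t_1,\infty)$.* Let $U=\|\delta x\|+\Pi$. Variation of constants in (10), together with (14) and (16), gives
$$
\|\delta\nu(t)\|\le Ce^{-t/2}\Big(D+\int_{t_1}^tU\Big).
$$
Insert this in (11), integrate $\delta\dot\sigma=\delta p+\delta\eta$, and use (12). The result is
$$
U(t)\le CD(1+t)+C\int_{t_1}^te^{-s/2}U(s)\,ds.
$$
Grönwall's inequality yields $U(t)\le CD(1+t)$. Therefore
$$
\|\delta\nu(t)\|+\|\delta\eta(t)\|\le CDe^{-t/4}. \tag{18}
$$

*Combining the levels.* Equations (16) and (18) give $B_h\le CD_h$. Together with (12), they give $\|\delta x_h\|\le C(D_h+Y_h)$ at all times. Then (8), (12), (16) and (17) give
$$
Y_{h-1}\le CKD_h+\frac CKY_h,\qquad\Pi_{h-1}\le\frac Cm\Big(D_h+\frac{Y_h}{K^2}\Big).
$$
Take $\ell^2$ norms over $h$. For large $K$ we find $\|Y\|\le CK\|D\|$, and then $\|\Pi\|\le(C/m)\|D\|$. Definition (15) now implies
$$
\|D\|\le A_1\|\delta\xi(0)\|+C\Big(\frac1K+\frac1m\Big)\|D\|.
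$$
Since $C$ is absolute, the last coefficient is at most $1/2$ for large $K$ and $m$. Hence $\|D\|\le2A_1\|\delta\xi(0)\|$. Take $Z_h=A(D_h+Y_h)$ and let the time interval increase to $[0,\infty)$. ∎

**Remark 2.** The large constant $A_1$ multiplies only the initial displacement. Every gain around a loop between levels is $O(1/K+1/m)$. This is why $K$ can remain fixed as $m$ grows.

### 4.3 From Displacement Bounds to a Metric

We next turn these estimates into quadratic forms whose conditioning is independent of $J$. Put $\alpha=1/(8\tau_{J+1})$.

**Proposition 6 (Decreasing Quadratic Forms).** *Along every trajectory in $\Omega$ there are symmetric matrices $A^{-1}\mathbf I\preceq\mathbf Q(T)\preceq A\mathbf I$ such that $e^{2\alpha T}\delta\xi^\top\mathbf Q\,\delta\xi$ is nonincreasing for every solution of the linearized dynamics.*

*Proof.* In local time, define
$$
\zeta_h=(\delta\nu_h,\ e^{-t/4}\delta z_h),\qquad\omega_h^2=\|\zeta_h\|^2+e^{-t/2}\|\delta p_h\|^2.
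$$
With $t=T/\tau_h$, let
$$
Q_h(T)=\int_t^\infty e^{(s-t)/4}\,\omega_h(s)^2\,ds.
$$
The sum $Q=\sum_hQ_h$ is a quadratic form in $\delta\xi(T)$, which defines $\mathbf Q(T)$. Each $e^{T/(4\tau_h)}Q_h$ is nonincreasing, so $e^{2\alpha T}Q$ is nonincreasing. Proposition 5, applied from time $T$, gives $\omega_h(s)\le2Z_he^{-(s-t)/4}$. Thus $Q\le A\|\delta\xi(T)\|^2$.

For the lower bound, let $\bar d_h(t)$ and $\bar\eta_h(t)$ be the largest $|d_i|$ and $|\eta|$ at height $h$. Equation (6) and Proposition 4 give $\bar\eta_h\le Ae^{-t/2}+\bar d_h$. By (5),
$$
\|\bar d_h\|_{L^2}=K^2N^{-1/2}\|\bar\eta_{h-1}\|_{L^2}\le\tfrac12\|\bar\eta_{h-1}\|_{L^2}.
$$
Hence $\|\bar d_h\|_{L^2}\le A$ for all $h$.

The following inequalities hold at all times:
$$
\|\dot\zeta_h\|\le A\omega_h+A\|\delta d_h\|,\qquad\|\delta\eta_h\|\le A(1+\bar d_h)\,\omega_h+\tfrac12\|\delta d_h\|, \tag{19}
$$
$$
\|\delta x_h\|\le A\|\zeta_h\|+C\|\delta\sigma_h\|,\qquad\|\delta\sigma_{h-1}\|\le A\|\zeta_h\|+\tfrac12\|\delta\sigma_h\|. \tag{20}
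$$
For $t\le t_1$ they follow by differentiating (5) and (6), because $e^{-t/4}\ge1/2$. For $t\ge t_1$ they follow from (5) and (10)–(12).

Let $I_h=\int_{T/\tau_h}^\infty\|\delta\eta_h\|$. By (8), $\int_{T/\tau_h}^\infty\|\delta d_h\|=I_{h-1}$. Since $\zeta_h\to0$, integrating (19) and applying the Cauchy–Schwarz inequality gives
$$
I_h\le A\sqrt{Q_h}+\tfrac12I_{h-1},\qquad\|\zeta_h(T/\tau_h)\|\le A\sqrt{Q_h}+AI_{h-1}.
$$
Taking $\ell^2$ norms over $h$ yields $\sum_h\|\zeta_h\|^2\le AQ$ at time $T$. In the same way, (20) and $\delta\sigma_{J+1}=0$ yield $\|\delta\xi(T)\|^2\le A\sum_h\|\zeta_h\|^2$. ∎

These forms depend on the starting point of the trajectory. The next result, proved in the Supporting Information, removes that dependence.

**Proposition 7 (Assembling a Metric).** *Let $f$ be smooth with bounded Hessian, and let $\alpha>0$. Suppose that along every forward trajectory of its gradient flow there are symmetric matrices $\mathbf I\preceq\mathbf Q(T)\preceq\chi_0\mathbf I$ such that $e^{2\alpha T}\delta\mathbf x^\top\mathbf Q\,\delta\mathbf x$ is nonincreasing for every solution of the linearized dynamics. Then the flow is contracting at rate $\alpha/4$ in a smooth metric $\mathbf I\preceq\mathbf M(\mathbf x)\preceq4\chi_0\mathbf I$.*

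## 5 Applying the Hierarchy to Query Complexity

### 5.1 Locked Coordinates

Let $m'=\lfloor m/10\rfloor$. We assign a rank to each coordinate $(u,i)$, starting from $\operatorname{rk}(\text{top},1)=1$. At a leaf, set $\operatorname{rk}(u,i+1)=\operatorname{rk}(u,i)+1$. At a node with children $u_1,\dots,u_m$, set
$$
\operatorname{rk}(u_i,1)=\operatorname{rk}(u,i)+1,\qquad\operatorname{rk}(u,i+1)=\operatorname{rk}(u_i,m')+1.
$$
Ranks increase with $i$. Induction on the height gives
$$
\operatorname{rk}(u,m')-\operatorname{rk}(u,1)\ge(m'-1)^{h(u)}. \tag{21}
$$

Call a coordinate $\xi_j$ *small* if $|\xi_j|<K^{-2}$. If all coordinates of $u$ with index at least $m'$ are small, Proposition 2(b) gives
$$
\sigma_u\le2m'+C\le m/4. \tag{22}
$$
Let $\mathcal U_k$ be the open convex set on which all coordinates of rank at least $k$ are small. For $j=(u,i)$ at height $h$, put $\lambda_j=1/\tau_h$ if $i\ge2$, and $\lambda_j=1/(Km\tau_h)$ if $i=1$.

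**Proposition 8 (Locked Coordinates).** *If $k\ge1$ and $\operatorname{rk}(j)>k$, then $\partial F/\partial\xi_j=\lambda_j\xi_j$ on $\mathcal U_k\cap\Omega'$.*

*Proof.* First let $j=(u,i+1)$, so that $x_{i+1},\dots,x_m$ are small. Since $b_i$ is small, either $\phi_i=a_i$ locally or $|\phi_i|<5r$. Thus $W$ and $c$ do not depend on $x_{i+1}$. Neither do $g_{i+1}$, $w_{i+1}$, or the terms of index $i+1$ in (3) and (4).

Consider the terms of index $i$. If $a_i>1/3$, they are $b_i^2/2$ in (3) and zero in the last sum of (4). If $a_i\le1/3$, then $u$ is not a leaf, since at a leaf $x_i$ would be small. In this case $\operatorname{rk}(u_i,m')\ge k$, so (22) gives $w_i\le-3/(4K)$, and hence $\pi_i=1$.

In both cases $\partial P/\partial x_{i+1}=x_{i+1}$ and $\partial\sigma/\partial x_{i+1}=0$. By (5), $\partial F/\partial\xi_j=\xi_j/\tau_h$.

Now let $j=(u,1)$, where $u$ is the $i$-th child of its parent. All coordinates of $u$ are small, so $\sigma_u=x_1$ and $\partial P/\partial x_1=0$. The $i$-th coordinate of the parent is also small, so the parent has $q_i=-K^2y_i$ exactly. The drive of $u$ is therefore $-x_1/(Km)$. By (5), $\partial F/\partial\xi_j=\xi_j/(Km\tau_h)$. ∎

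### 5.2 A Globally Contracting Objective

We now hide each coordinate in a block of its own and extend the function to the whole space. Let $n_0$ be the number of coordinates of $\xi$. For unit vectors $\mathbf v_j\in\mathbb R^{n_1}$ and $\mathbf x=(\mathbf x_j)\in(\mathbb R^{n_1})^{n_0}$, write
$$
\xi_j=\mathbf v_j^\top\mathbf x_j,\qquad\mathbf x_j^\perp=\mathbf x_j-\xi_j\mathbf v_j.
$$
Let $L_j=2m\ell_h$ be the half-width of $\Omega$ in coordinate $j$.

Choose a smooth nondecreasing map $\mathbb R\to[-3m,3m]$ that is the identity on $[-2m-1,2m+1]$ and is locally constant outside $[-3m,3m]$. Applying it to every normalized coordinate defines $\operatorname{sat}:\mathbb R^{n_0}\to\Omega'$.

For $E\ge2$, let $\Theta$ be smooth, with $\Theta=0$ on $(-\infty,0]$, $0\le\Theta''\le1$, and $\Theta''=1$ on $[1/E,\infty)$. Thus $\Theta'(s)\ge s-1/E$. Define
$$
f_1(\mathbf x)=F(\operatorname{sat}\xi)+\frac12\sum_j\lambda_j\|\mathbf x_j^\perp\|^2+J\sum_j\Theta(|\xi_j|-L_j),
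$$
$$
f(\mathbf x)=\beta\Big(\frac{\|\mathbf x\|}{3E}\Big)f_1(\mathbf x)+A_2J\,\Theta(\|\mathbf x\|-E). \tag{23}
$$

**Proposition 9 (Global Contraction).** *There are choices of $E\le A^J$ and $A_2\le A$ for which $\|\nabla^2f\|\le AJ$ and the gradient flow of $f$ is contracting at rate $\alpha/4$ in a smooth metric $\mathbf I\preceq\mathbf M\preceq\chi\mathbf I$. The constant $\chi$ is independent of $J$, $n_1$ and the vectors $\mathbf v_j$. Moreover, $f^*=0$ and $0<f(\mathbf 0)\le E$.*

*Proof.* The quantities $n_0$, $L_j$ and $\tau_{J+1}$ are at most $A^J$, as are the values and gradients of $F$ on $\Omega'$. Also $\lambda_j\ge1/\tau_{J+1}$, and
$$
|\xi_j|\,\Theta'(|\xi_j|-L_j)\ge\tfrac12\xi_j^2-\tfrac12(L_j+1)^2.
$$
Hence $\mathbf x^\top\nabla f_1\ge\|\mathbf x\|^2/(2\tau_{J+1})-A^J$, independently of $E$. We can therefore choose $E\le A^J$ so that $\mathbf x^\top\nabla f_1\ge\|\mathbf x\|$ whenever $\|\mathbf x\|\ge E$. We also take $E$ larger than $\tau_{J+1}$, $F(0)$, $\|\nabla F(0)\|$ and the diameter of $\Omega'$.

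By (9) and the bound $|\partial F/\partial\xi_j|\le A\ell_h/\tau_h$, the Hessian of $F\circ\operatorname{sat}$ is bounded by $A$. Thus $-A\mathbf I\preceq\nabla^2f_1\preceq AJ\mathbf I$. The first term of (23) then has Hessian bounded by $AJ$ and gradient bounded by $AJE$.

For $\|\mathbf x\|\ge3E$, the function $\Theta(\|\mathbf x\|-E)$ has Hessian at least $\mathbf I/3$ and radial derivative at least $\|\mathbf x\|/3$. Choose $A_2\ge1$ so that $\nabla^2f\succeq\mathbf I$ and $\mathbf x^\top\nabla f\ge\|\mathbf x\|^2$ in this region.

Every trajectory passes through at most three stages, in the following order.

1. While $\|\mathbf x\|\ge3E$, Euclidean displacements decay at rate at least one.

2. Once $\|\mathbf x\|\le3E$, we have $\nabla^2f\succeq-A\mathbf I$. Let $s$ be any of the excesses $\|\mathbf x\|-E$ or $|\xi_j|-L_j$. While $s\ge0$, the choice of $E$ and Proposition 3(a) give $ds/dT\le-J\Theta'(s)-E^{-1}\mathbf 1_{\{s\le1\}}$. Thus $s$ falls to $2/E$ within time $J^{-1}\log(3E^2)$, and to zero within two more time units. This stage lasts at most $A$.

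3. Afterwards $\|\mathbf x\|\le E$ and $\xi\in\Omega$ permanently. Here $f=F(\xi)+\frac12\sum_j\lambda_j\|\mathbf x_j^\perp\|^2$.

In stage 3, use the form of Proposition 6 plus $\|\delta\mathbf x^\perp\|^2$. In stage 1, use $A_3\|\delta\mathbf x\|^2$. In stage 2, which begins at some time $T_1$, use $A_3e^{-2(A+1)(T-T_1)}\|\delta\mathbf x\|^2$. For a sufficiently large constant $A_3$, the jump at the start of stage 3 is downward. After rescaling, Proposition 7 applies with $\chi_0$ independent of $J$.

Finally, $f\ge0$, and Proposition 4 shows that $F\to0$ along trajectories in $\Omega$. Hence $f^*=0$. At the origin only the master has nonzero penalty, so $f(\mathbf 0)=F(0)>0$. ∎

### 5.3 Proof of Theorem 1

Let $k_*=(m'-1)^J$ and $n_1=\lceil3600E^2K^4n_0k_*\rceil$. Draw the vectors $\mathbf v_j$ independently and uniformly from the unit sphere. We can write
$$
f_1(\mathbf x)=\tfrac12\sum_j\lambda_j\|\mathbf x_j\|^2+\Psi(\xi),
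$$
where the function $\Psi$ does not depend on these vectors. By Proposition 8, on $\mathcal U_k$ the value of $\Psi$ is unchanged when all coordinates of rank greater than $k$ are set to zero.

Let $f^{(k)}$ be obtained from (23) by making this substitution in $\Psi$. It depends only on the vectors of rank at most $k$. It agrees with $f$ near any point that satisfies $\xi\in\mathcal U_k$ or $\|\mathbf x\|>6E$.

Consider a modified run of the algorithm in which query $k$ is answered using $f^{(k)}$. In this run, $\mathbf x^k$ is independent of every $\mathbf v_j$ of rank at least $k$. For such a $j$, Chebyshev's inequality gives
$$
\Pr\big(\|\mathbf x^k\|\le6E,\ \ |\mathbf v_j^\top\mathbf x_j^k|\ge K^{-2}\big)\le36E^2K^4/n_1.
$$
By a union bound, with probability at least $0.99$, every query $k\le k_*$ satisfies $\xi\in\mathcal U_k$ or $\|\mathbf x^k\|>6E$. On this event the modified run and the true run coincide, by induction on $k$.

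On the same event, fix $k\le k_*$. If $\|\mathbf x^k\|\ge3E$, then $f(\mathbf x^k)\ge\Theta(2E)\ge E\ge f(\mathbf 0)$. Otherwise, (21) and (22) show that the top node has phase at most $m/4$. The master then has $w\le-3/(4K)$, compared with $w=-1/K$ at the origin. In either case,
$$
f(\mathbf x^k)\ge\tfrac9{16}f(\mathbf 0).
$$
By averaging, some fixed choice of the $\mathbf v_j$ gives this bound for all $k\le k_*$ with probability at least $0.99$ over the seed.

By Proposition 9, a positive multiple of $f$ lies in $\mathcal F(\chi,\kappa)$ whenever $\kappa\ge AJN^{J+1}$. Recall that $N=K^3m$ with $K$ absolute. Given $\varepsilon$, we can therefore fix $m$ so large that $m'-1\ge N^{1-\varepsilon/2}$. This fixes $\Lambda$ and $\chi$.

For large $\kappa$, take the largest $J$ with $AJN^{J+1}\le\kappa$. Then $N^J=\kappa^{1-o(1)}$, so $k_*\ge\kappa^{1-\varepsilon}$. The dimension is $n_0n_1\le A^J\le\kappa^{O_\varepsilon(1)}$. ∎

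## 6 Conclusions

This paper has shown that the convergence of gradient descent and its acceleration rest on different properties of a convex function. The first follows from contraction in any metric of bounded condition number. The second does not: as that condition number increases, the optimal exponent of $\kappa$ tends to one, even for randomized methods of arbitrary order. In particular, no discretization of an accelerated flow can retain an accelerated query bound over all such systems.

Several questions remain. The proof gives no explicit bound on $\chi$ in terms of $\varepsilon$. It does not decide whether a single finite $\chi$ forces $\kappa^{1-o(1)}$ queries, nor does it determine the exponent when $\chi$ is close to one. Finally, the metric here serves only as a certificate. Its derivatives are unrestricted, and the algorithm cannot query it. Theorem 1 shows that an accelerated theory valid for every $\chi$ must use some further information or assumption.

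## Supporting Information

**Proof of Proposition 3.** We first show that $W$ has no critical point outside $\mathcal T$. We use the following sign property: each term of $\partial_jW$ is nonpositive when $x_j<0$ and nonnegative when $x_j>1$.

To see this, let $x_j<0$. Then $\phi_{j-1}<0$, so only the second term of index $j-1$ can be active, and it is nonincreasing in $x_j$. The first term of index $j$ is nonincreasing in $x_j$. The second can be active only if $b_j<0$. In that case $\phi_j=b_j$, since $a_j>1$, so the term does not depend on $x_j$. The term $\psi(|x_j|-m)$ is nonincreasing as well.

Now let $x_j>1$. The first term of index $j$ vanishes, and the second is nondecreasing in $x_j$. The first term of index $j-1$ is nondecreasing. The second is active only when $\phi_{j-1}=a_{j-1}$, and then does not depend on $x_j$. The term $\psi(|x_j|-m)$ is nondecreasing. This proves the sign property.

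Let $x\notin\mathcal T$. There are three cases.

- If some $|x_j|>m$, the sign property gives $|\partial_jW|\ge\psi'(|x_j|-m)>0$.
- If some $\phi_i<-5r$, an argument in which $\phi$ has a positive partial derivative is negative. Thus $x_i>1$ or $x_{i+1}<0$, and the corresponding partial derivative of $W$ has a nonzero term. The sign property excludes cancellation.
- Otherwise, take the largest $i$ with $\phi_i>5r$. Then $\partial_{i+1}W\ge\psi(\phi_i-5r)e^{x_{i+1}}>0$.

By (5), $\dot x=-\Lambda\nabla W+\mathbf b$ with $\|\mathbf b\|\le A_0$. Part (a) follows from the sign property once $\Lambda\psi'(m)\ge A_0+1$.

For part (b), let $\vartheta(x)$ be the maximum of the constraint functions $\pm\phi_i-5r$ and $|x_j|-m$, so that $\mathcal T=\{\vartheta\le0\}$. Consider a shell $0\le\vartheta\le\vartheta_0$, where $\vartheta_0\le r$. By Proposition 2(a), the nonnegative constraints have mutually orthogonal gradients there, of squared norm at least $1/2$.

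We claim that $\mathbf b$ decreases each of these constraints at rate at least $c_1=1/(3K)$.

Suppose first that $|\phi_i|\ge5r$. The lock correction of index $j$ in (3) is present only when $|b_j|\le2K^{-2}$ and $a_j\le2r$. It depends on $a_j$ only when $|a_j|\le2r$. Its $x$-gradient is therefore orthogonal to $\nabla\phi_i$, as is that of $\|w\|^2$. Hence
$$
\mathbf b\cdot\nabla\phi_i=-\|\nabla\phi_i\|^2\phi_i+O(1/K),
$$
which proves the claim for this constraint when $K$ is large.

The only other constraints that can be nonnegative in the shell correspond to $x_1\le-m$ or $x_m\ge m$. In these cases $\sigma\le-m/2$ or $\sigma\ge3m/2$, respectively. The relevant component of $\mathbf b$ equals $p$, so the claim follows from (7).

Now consider $-\Lambda\nabla W$. It decreases a maximal constraint at rate at least $\Lambda\big(\frac12e^{-3m}\psi'(\vartheta)-A_0\psi(\vartheta)\big)$, where the last term accounts for the factors $e^{x_{i+1}}$. Convexity gives $\psi(\vartheta)\le\vartheta_0\psi'(\vartheta)$. For suitable $\vartheta_0,c_0>0$ depending only on $K,m$, the right derivative of $\vartheta$ in the shell therefore satisfies
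$$
\dot\vartheta\le-c_0\Lambda\psi'(\vartheta)-c_1. \tag{24}
$$
It follows that $\mathcal T$ is forward invariant. The shell is crossed in time at most
$$
\int_0^{\vartheta_0}\frac{ds}{c_0\Lambda\psi'(s)+c_1},
$$
which tends to zero as $\Lambda\to\infty$. In the shell, the terms of $\nabla^2W$ containing $\psi''$ are positive semidefinite, so $\|(\nabla^2W)_-\|\le A_0\psi'(\vartheta)$. By (24), the integral of $\Lambda\|(\nabla^2W)_-\|$ during the crossing is at most $A_0$.

It remains to reach the shell. By compactness, there is $W_0>0$ such that $\{W\le W_0\}\subset\{\vartheta\le\vartheta_0\}$ within the box. On $\{W\ge W_0\}$ in the box, $\|\nabla W\|$ is bounded below by a positive constant depending only on $K,m$. For large $\Lambda$, we thus have $\dot W\le-\Lambda/A_0$ there. The trajectory reaches $\{W\le W_0\}$ within time $A_0/\Lambda$, during which $\int\Lambda\|\nabla^2W\|\,dt\le A_0$. Since $\nabla^2W=0$ on $\mathcal T$, part (b) follows. ∎

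**Proof of Proposition 7.** Along each trajectory, average the monotone quantity $e^{2\alpha T}\delta\mathbf x^\top\mathbf Q\,\delta\mathbf x$ against a smooth probability density supported in a short forward time window. Since the Hessian is bounded, this yields matrices that are smooth in $T$, lie between $\frac12\mathbf I$ and $2\chi_0\mathbf I$, and satisfy
$$
\dot{\mathbf Q}-\nabla^2f\,\mathbf Q-\mathbf Q\,\nabla^2f\preceq-2\alpha\mathbf Q.
$$

Let $H=8\chi_0/\alpha$. On $[0,H]$, the same matrices satisfy this inequality with right side $-\alpha\mathbf Q$ along all trajectories that start sufficiently nearby. The inequality and the bounds are convex in $\mathbf Q$. A smooth partition of unity in the initial condition therefore gives a smooth family $\mathbf Q(\mathbf x_0,s)$, $0\le s\le H$, with these properties for every $\mathbf x_0$.

Let $\varphi$ denote the gradient flow, which is complete, and set
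$$
\mathbf M(\mathbf x)=\frac1H\int_0^H\mathbf Q\big(\varphi_{-s}(\mathbf x),s\big)\,ds.
$$
This is smooth and lies between $\frac12\mathbf I$ and $2\chi_0\mathbf I$. Along a trajectory,
$$
\mathbf M(\mathbf x(T))=\frac1H\int_{T-H}^T\mathbf Q(\mathbf x(s),T-s)\,ds.
$$
Differentiating in $T$ gives
$$
\dot{\mathbf M}-\nabla^2f\,\mathbf M-\mathbf M\,\nabla^2f\preceq\frac{2\chi_0}H\mathbf I-\alpha\mathbf M\preceq-\frac\alpha2\mathbf M.
$$
The metric $2\mathbf M$ has the required properties. ∎

## References

1. Wensing PM, Slotine JJ. Beyond convexity – Contraction and global convergence of gradient descent. PLoS ONE. 2020;15(8):e0236661. arXiv:1806.06655.
2. Nesterov Y. Introductory Lectures on Convex Optimization: A Basic Course. Kluwer; 2004.
3. Hinder O, Sidford A, Sohoni N. Near-optimal methods for minimizing star-convex functions and beyond. In: Conference on Learning Theory; 2020.
4. Gupta K, Wojtowytsch S. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395. 2024.
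5. Hermant J. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022. 2026.
6. Guille-Escuret C, Goujaud B, Ibrahim A, Mitliagkas I. Gradient descent is optimal under lower restricted secant inequality and upper error bound. In: Advances in Neural Information Processing Systems; 2022.
7. Hamilton L, Moitra A. A no-go theorem for robust acceleration in the hyperbolic plane. In: Advances in Neural Information Processing Systems; 2021.
8. Criscitiello C, Boumal N. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In: Conference on Learning Theory; 2022.
9. Yue P, Fang C, Lin Z. On the lower bound of minimizing Polyak–Łojasiewicz functions. In: Conference on Learning Theory; 2023. arXiv:2212.13551.
10. Polyak BT. Gradient methods for the minimisation of functionals. USSR Computational Mathematics and Mathematical Physics. 1963;3(4):864–878.
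11. Karimi H, Nutini J, Schmidt M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In: ECML PKDD; 2016. p. 795–811.
12. Lohmiller W, Slotine JJE. On contraction analysis for non-linear systems. Automatica. 1998;34(6):683–696.
13. Cisneros-Velarde P, Bullo F. A contraction theory approach to optimization algorithms from acceleration flows. arXiv:2105.08832. 2021.
14. Andrieu V, Jayawardhana B, Praly L. Transverse exponential stability and applications. arXiv:1601.00508. 2016.
15. Carmon Y, Duchi JC, Hinder O, Sidford A. Lower bounds for finding stationary points I. Mathematical Programming. 2020;184:71–120.
16. Bourgain J. The metrical interpretation of superreflexivity in Banach spaces. Israel Journal of Mathematics. 1986;56:222–230.
17. Slotine JJE. Modular stability tools for distributed computation and control. International Journal of Adaptive Control and Signal Processing. 2003;17(6):397–416.
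18. Nemirovsky AS, Yudin DB. Problem Complexity and Method Efficiency in Optimization. Wiley; 1983.
19. Woodworth B, Srebro N. Lower bound for randomized first order convex optimization. arXiv:1709.03594. 2017.
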